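# Ordinal Data with More Variables than Observations: Reduction to Noisy Gaussian Data and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $n$ observations from a $d$-dimensional latent Gaussian copula model can be turned into Gaussian data, without knowing the parameters, when $d$ exceeds $n$. Suppose that the latent correlation matrix $\Sigma$ is well conditioned and that each variable has a bounded cutoff. We construct a polynomial-time randomized map whose output is close in total variation to $m$ independent draws from $N(0,\Sigma+\sigma^2I)$. It requires that $m\max(n,d)\le n^{2-\epsilon}$ and that $\sigma^2$ exceed an explicit constant. It requires no sparsity.

Two lower bounds apply to all maps, even for $m=1$ and graphs of degree one. For ordinal variables with fixed common cutoffs, positive noise is necessary when $d\gg n$. For binary variables with a common nonzero cutoff, no fixed noise level suffices when $d\gg n^2$. The dimension exponent two is therefore sharp over the model.

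## 1 Introduction

Latent Gaussian copula models describe ordinal and continuous variables as monotone functions of a Gaussian vector, whose precision matrix defines a graph. Fan et al. (2017) treated binary and continuous variables. Feng and Ning (2019) handled ordinal variables by binarizing them, and Göbler et al. (2022) considered general mixed data.

This literature transfers Gaussian methods one at a time. Feng and Ning, for example, obtain an edge test under a condition stronger than its Gaussian counterpart, and interpret the difference as a cost of mixed data. Behind such comparisons lies a question about the data themselves: which Gaussian samples can be produced from an ordinal sample? A positive answer transfers all procedures at once, together with their sampling distributions. We study this question when $d>n$, where $\Sigma$ cannot in general be estimated even in operator norm.

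We make three contributions.

1. With bounded spectrum and bounded cutoffs, $n$ observations yield $n^{2-\epsilon}/\max(n,d)$ Gaussian observations with a known, sufficiently large, constant level of measurement noise. The error is any prescribed inverse power of $n$.
2. For $d\gg n$ and fixed common cutoffs, not even one noiseless Gaussian observation can be produced. For binary data, our upper and lower bounds on the necessary noise variance meet as the spectral bounds tend to one. For median splits the common value is $\pi/2-1$.
3. For $d\gg n^2$ and binary data with a common nonzero cutoff, not even one observation can be produced at any fixed noise level.

The comparison of experiments goes back to Le Cam (1964). The multinomial approximation of Carter (2002) needs far fewer cells than observations, whereas our tables have at least $2^d$ cells. Lou et al. (2024) give efficient reductions from several location families. Bresler and Harbuzova (2025) reduce a Gaussian spiked covariance model to a spiked Wigner model, with $n\ge d$. Our input is discrete, its cutoffs are unknown, and its correlation matrix may have many more parameters than the data have entries.

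Several of our tools are borrowed. Polynomial correction of cumulants follows Cornish and Fisher (1938). Fathi (2021) combined moment matching with Poincaré inequalities. Taylor estimators on independent subsamples appear in Koltchinskii and Li (2023), and flattening bounds for random tensors in Bandeira et al. (2025). Barber and Kolar (2018) smoothed Gaussian signs by splitting off independent noise; see also Zou and Vershynin (2026). Our lower bounds use maximal correlation (Witsenhausen, 1975) and exchangeable pairs (Chatterjee, 2007). The main new step is to show that, once the linear Gaussian part is removed, the required corrections can be estimated well beyond $d=n$.

Section 2 gives the model, Section 3 the reduction, and Section 4 the theorems. All proofs are in the supplementary material.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Euclidean norm of any array, and $\circ$ for the entrywise product. The standard normal density and distribution function are $\varphi$ and $\Phi$. Observations form the rows of data matrices. Square brackets denote contraction of a tensor with its arguments, and $\operatorname{cum}$ denotes a joint cumulant tensor.

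### 2.2 Latent Gaussian Copula Model

**Definition 1.** Let $Z\sim N_d(0,\Sigma)$, where $\Sigma$ is a correlation matrix. We observe $n$ independent copies of $X$, where each $X_j$ is an unknown nondecreasing function of $Z_j$. The latent graph is the off-diagonal support of $\Sigma^{-1}$.

We binarize each variable at one chosen level, obtaining $B_j=1(Z_j>t_j)$ with an unknown cutoff $t_j$. A continuous variable can be split at the median of a held-out subsample. Put $\mu=-(t_1,\dots,t_d)$ and $\theta=(\mu,\Sigma)$. We write $\theta^*$ when the true value must be distinguished from a generic one. Define

$$\sigma_0^2(t)=\frac{\Phi(t)\{1-\Phi(t)\}}{\varphi(t)^2}-1.$$

Thus $\sigma_0^2(t_j)$ is the variance of $B_j/\varphi(t_j)-Z_j$.

**Definition 2.** A *reduction* is a randomized map from the sample to $\mathbb R^{m\times d}$ that does not use the unknown parameters. Its *error at noise level $\sigma^2$* is the total variation distance between the law of its output and $N(0,\Sigma+\sigma^2I)^{\otimes m}$.

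The target is a Gaussian graphical model with known additive noise, as studied by Loh and Wainwright (2012).

## 3 Methodology

Fix $\epsilon\in(0,1)$. Suppose that $m\max(n,d)\le n^{2-\epsilon}$ and that the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$. The construction uses a small constant $\delta$ and large constant integers $J,K$. The Taylor order $J$ may change between uses.

### 3.1 Nearly Unbiased Estimation

Flip each bit independently with probability $\delta$, add independent $N(-\delta,\delta^2)$ noise, and divide by $1-2\delta$. The resulting vector $x$ satisfies

$$\mathbb E(x\mid B)=B,\qquad \operatorname{Cov}(x\mid B)=\delta(1-2\delta)^{-2}I.$$

Let $p_j=\mathbb Ex_j=\Phi(\mu_j)$ and $\tau_{jk}=\operatorname{Cov}(x_j,x_k)$. For $j\ne k$, the quantity $2\tau_{jk}$ is the binarized Kendall's tau used by Feng and Ning. We have $\tau_{jk}=\int_0^{\Sigma_{jk}}\varphi_2(\mu_j,\mu_k;z)\,dz$, where $\varphi_2$ is the standard bivariate normal density with correlation $z$. Inversion gives

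$$\mu_j=\Phi^{-1}(p_j),\qquad \Sigma_{jk}=\tau_{jk}\{c(p_j)c(p_k)+\tau_{jk}\,g(\tau_{jk},p_j,p_k)\},\tag{1}$$

where $c(p)=1/\varphi(\Phi^{-1}(p))$ and $g$ is smooth.

A *batch* consists of $2b$ fresh observations, where $b=\lfloor n/\log n\rfloor$. It provides the sample mean $\hat p$ and $\hat\tau=b^{-1}\mathbf y^T\mathbf y$, where $\mathbf y$ has rows $(x_{2l-1}-x_{2l})/\sqrt2$. A first batch gives pilot moments and, through (1), a pilot $\theta_0=(\mu_0,\Sigma_0)$.

Given a function $f$, a pilot $z_0$ and independent estimates $\hat z_1,\dots,\hat z_J$, the *Taylor estimator* is

$$\sum_{I\subset\{1,\dots,J\}}\frac{(J-|I|)!}{J!}\,D^{|I|}f(z_0)\big[(\hat z_e-z_0)_{e\in I}\big].\tag{2}$$

Use (2) with batch moments to estimate $\Phi^{-1}(p_j)$, $c(p_j)$ and $g$. This gives $\hat\mu$ and

$$\hat\Sigma_{jk}=\hat\tau_{jk}(\hat c_j\hat c'_k+\hat\tau'_{jk}\hat g_{jk})\quad(j\ne k),\qquad \hat\Sigma_{jj}=1,\tag{3}$$

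where $\hat\mu,\hat\tau,\hat\tau',\hat c,\hat c',\hat g$ use separate batches. Average over all permutations of these batches and over transposition, and call the result $\hat\theta$. For a function $f$ of $\theta$, we write $\hat f$ for (2) with pilot $\theta_0$ and $J$ fresh copies of $\hat\theta$.

### 3.2 Signed Averages and Their Defect

Put $\lambda=1/(2\kappa)$ and $\Sigma_\lambda=\Sigma-\lambda I$. We can write $Z+\mu$ as the sum of $W\sim N(\mu,\Sigma_\lambda)$ and independent $N(0,\lambda I)$ noise. Set

$$q=md,\qquad \ell_0=\lceil n^{1-\epsilon/2}\rceil,\qquad N=\lfloor n^{\epsilon/4}\rfloor,\qquad a=N^{-1/8}.$$

A *layer* consists of $m$ cells, each containing $k_0=2\lfloor\ell_0/(2m)\rfloor$ fresh observations. Let row $i$ of the matrix $O$ have alternating entries $\pm k_0^{-1/2}$ on cell $i$, and zeros elsewhere. With $D_0=\operatorname{diag}\{1/\varphi(\mu_{0j})\}$, define

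$$Y=O\mathbf xD_0,\qquad E=Y-O\mathbf W.$$

The matrix $Y$ is observed. The residual $E$ is not, but its moments are known functions of $\theta$. Regard $E$ as a vector in $\mathbb R^q$, let $\Gamma(\theta)=\operatorname{Cov}_\theta E$, and compute $\Gamma_0=\hat\Gamma$ once. From now on $\theta_0$ and $\Gamma_0$ are held fixed.

A *stack* consists of $N$ fresh layers. Define $\bar Y$ and $\bar E$ as above, using $\bar O=N^{-1/2}[O,\dots,O]$. Note that $\bar O\bar O^T=I_m$ and $\bar O\mathbf 1=0$.

For $u\in\mathbb R^{m\times d}$, let $\mathbb E_u$ denote expectation when the latent matrix of each stack is shifted by $\bar O^Tu$. All generating functions below are formal power series, truncated after total degree $K$. Define

$$\Psi(\Lambda,u)=\log\mathbb E_ue^{\langle\Lambda,\bar E\rangle}-\tfrac12\langle\Lambda,\Gamma_0\Lambda\rangle.$$

This is an example of a *defect*: a series $\sum\Delta_{rs}(\theta)[\Lambda^{\otimes r},u^{\otimes s}]$ with $r\ge1$ and $2\le r+s\le K$.

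### 3.3 Cancelling the Defect

Let $a_0=(1-K^2a^2)^{1/2}$, and start from

$$\Delta^{(0)}(\Lambda,u)=\Psi(a_0\Lambda/a,\,a_0u/a)+K^2\Psi(\Lambda,u).$$

In round $i=1,\dots,K$, take fresh stacks $\bar Y_1,\dots,\bar Y_K$ and independent standard Gaussian vectors $G_e,G'_e\in\mathbb R^q$, $e\le K$. Put $U_e=\bar Y_e-\Gamma_0G'_e$ and compute

$$R=\sum_{r,s}\hat\Delta^{(i-1)}_{rs}[\,\cdot\,,G_1,\dots,G_{r-1},U_1,\dots,U_s],\qquad \zeta_i=\sum_{e=1}^K(\bar Y_e+G_e+G'_e)-R.$$

With $S=\sum_e(\bar E_e+G_e+G'_e)$, update the coefficient functions by

$$\Delta^{(i)}=\Delta^{(i-1)}+\log\mathbb E_ue^{\langle\Lambda,S-R\rangle}-\log\mathbb E_ue^{\langle\Lambda,S\rangle}.\tag{4}$$

Finally, take one more stack $\bar Y_0$ and output

$$V=a_0\bar Y_0+a\sum_{i=1}^K\zeta_i+G_*,\qquad G_*\sim N\big(0,(\lambda+\sigma^2-2K^2a^2)I-\Gamma_0\big).\tag{5}$$

If any step is undefined, output zero.

The vectors $U_e$ are what make $d>n$ possible. The corrections call for multiplication by $\Sigma_\lambda$, which cannot be estimated in operator norm. Each $U_e$ supplies that multiplication through its covariance with the output.

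## 4 Theoretical properties

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

**Assumption 2.** $\max_j|t_j|\le M$.

**Assumption 3.** $\sigma^2\ge\kappa\max_j\sigma_0^2(t_j)+\epsilon$.

The first two correspond to the spectral and cutoff conditions of Feng and Ning. We place no restriction on the degree of the graph or on the matrix $\ell_1$ norm of $\Sigma^{-1}$.

**Theorem 1.** Fix $\kappa\ge1$, $M,\sigma^2,\nu>0$ and $\epsilon\in(0,1)$. If

$$m\max(n,d)\le n^{2-\epsilon},$$

then, for suitable tuning constants, reduction (5) has error at most $Cn^{-\nu}$ at noise level $\sigma^2$, uniformly under Assumptions 1–3. It takes $n^{O(1)}$ operations. All constants depend only on the five fixed quantities.

We count real arithmetic, Gaussian sampling, and evaluation of bounded-dimensional Gaussian integrals and of the functions in (1), with their derivatives, as elementary operations.

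Theorem 1 applies to every decision problem with loss in $[0,1]$. Any procedure for $m$ noisy Gaussian observations, applied to $V$, keeps its risk to within $Cn^{-\nu}$ at each parameter value. This covers the level and power of tests, the coverage of confidence sets, and the probability of graph recovery.

For $\rho_0\in(0,1)$, let $\mathcal M(\rho_0)$ be the set of correlation matrices with at most one nonzero off-diagonal entry per row, of magnitude at most $\rho_0$. Their graphs have degree at most one, and their eigenvalues lie in $[1-\rho_0,1+\rho_0]$. The next two results allow known cutoffs and unlimited computation.

**Theorem 2.** Let all variables be ordinal with the same fixed, finite, nonempty set of cutoffs. Put $\alpha=\operatorname{Var}\mathbb E(Z_j\mid X_j)\in(0,1)$. Fix $\rho_0$ and $0\le\sigma^2<1/\alpha-1$. Every reduction with $m=1$ has error at least

$$1-C\sqrt{n/d}$$

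at some $\Sigma\in\mathcal M(\rho_0)$, where $C$ does not depend on $n$ or $d$.

For binary variables with cutoff $t$, we have $1/\alpha-1=\sigma_0^2(t)$. So when $n\ll d\le n^{2-\epsilon}$ and $\kappa>1$, the critical noise variance lies between $\sigma_0^2(t)$ and $\kappa\sigma_0^2(t)$.

**Theorem 3.** Let all variables be binary with the same fixed cutoff $t\ne0$. Fix $\rho_0$ and any $\sigma^2\ge0$. Every reduction with $m=1$ has error at least

$$1-Cn/\sqrt d$$

at some $\Sigma\in\mathcal M(\rho_0)$, where $C$ does not depend on $n$ or $d$.

## 5 Conclusion

Under bounded spectrum and cutoffs, ordinal data can be converted to noisy Gaussian data up to dimension $n^{2-\epsilon}$. In the worst case the noise is unavoidable when $d\gg n$, and the conversion is impossible when $d\gg n^2$.

We have not shown that the output size $n^{2-\epsilon}/d$ is optimal between these thresholds, or that the factor $\kappa$ in the noise level is needed. The polynomial running time has a large exponent, so the construction is a theoretical one.

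## Supplementary material

### A Tools

In Sections A–D, $n$ is large, and tensors have bounded order and $n^{O(1)}$ entries. For a nonnegative random variable $\xi$, write $\xi\prec\rho$ if $\|\xi\|_{L^p}\le C_{p,c}n^c\rho$ for all $p<\infty$ and $c>0$. Such bounds pass to maxima of polynomially many variables.

By Bernstein's inequality, the pilot has entrywise error at most $Cn^{-1/2}\log^2n$, except with probability $O(n^{-\nu})$. We condition on such a pilot.

**A Gaussian representation.** Given $W$, the $x_j$ are independent. Up to a fixed affine map, each has law $(1-\pi)N(0,1)+\pi N(L,1)$, where

$$L=1/\delta,\qquad \pi=\delta+(1-2\delta)\Phi(W_j/\sqrt\lambda).$$

Represent this law by the solution $y$ of $(1-\pi)\Phi(y)+\pi\Phi(y-L)=\Phi(\gamma)$, with $\gamma$ standard normal. Then $\gamma\in[y-L,y]$, and the mixture density at $y$ is at least $\delta e^{-L^2/8}\sup_{[y-L,y]}\varphi$. Implicit differentiation shows that $x_j=\psi(W_j,\gamma_j)$ for a smooth $\psi$ with bounded gradient.

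All random quantities are therefore functions of one standard Gaussian vector $\omega$. Let $\nabla$ denote differentiation in $\omega$. A vector $V$ has *scale $\rho$* if $\|\nabla V\|\prec\rho$.

**A tensor norm.** We group the indices of a tensor into *legs*. A single leg is one index, and a double leg is a pair of indices. A *flattening* divides all indices into two nonempty sets, which index the rows and columns of a matrix. It *cuts* a double leg if it separates its two indices. Define

$$\|T\|_\ell=\max_{\text{flattenings}}\ \ell^{-(\text{number of cuts})/2}\,\|T_{\rm flat}\|.$$

**Lemma 1.** Let $T,T'$ each have at least two legs.

(a) Applying a matrix to one index, or to a whole leg that then becomes single, multiplies $\|T\|_\ell$ by at most the norm of the matrix. Symmetrizing a square double leg and deleting its diagonal multiplies it by at most two.

(b) Contracting a whole leg of $T$ with a whole leg of $T'$ gives norm at most $\|T\|_\ell\|T'\|_\ell$.

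(c) Contracting $l$ in double legs $(l,j)$ of $T$ and $(l,k)$ of $T'$, and making $(j,k)$ a double leg, gives norm at most $\sqrt\ell\,\|T\|_\ell\|T'\|_\ell$.

(d) The same operation on two legs of $T$ gives norm at most $\sqrt\ell\,\|T\|_\ell$, if $l$ takes at most $\ell$ values.

*Proof.* The first assertion of (a) holds for each flattening. Taking the diagonal is a projection if the leg is uncut, and extraction of diagonal blocks if it is cut. Neither increases the norm.

For (b) and (c), fix a flattening of the result. Some index from $T$ and some index from $T'$ lie on opposite sides, say left and right respectively. Put the contracted indices on the right in $T$ and on the left in $T'$. The result is a product of these two flattenings, each tensored with an identity. This proves (b). In (c), exactly one of $(l,j),(l,k)$ is cut if $(j,k)$ is uncut, and at most two are cut otherwise.

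For (d), put both copies of $l$ on the side of $j$. The number of cuts is unchanged, and we contract with a vector of norm at most $\sqrt\ell$. ∎

**Lemma 2.** Regard $\nabla$ as adding a single leg. If $\|\nabla F\|_n\prec\rho$, then $\|F-\mathbb EF\|_n\prec\rho$. Also,

$$\mathbb E\|F-\mathbb EF\|_F^p\le C_p\,\mathbb E\|\nabla F\|_F^p.\tag{6}$$

In particular, let $T$ have at least three legs, with $\|T\|_n\prec\eta$. If $V$ is centered, independent of $T$, and of scale $\rho$, then $\|T[V]\|_n\prec\eta\rho$.

*Proof.* The Maurey–Pisier inequality (Pisier, 1986) states that, for any norm and $p\ge1$,

$$\mathbb E\|F-\mathbb EF\|^p\le(\pi/2)^p\,\mathbb E\|\nabla F(\omega)[\omega']\|^p,$$

where $\omega'$ is an independent copy of $\omega$. This gives (6).

The Gaussian matrix series inequality (Tropp, 2012) bounds the $L^p$ norm of $\|\sum_e\omega'_eM_e\|$ by

$$C\sqrt{p+\log(\text{dimension})}\ \max\Big(\Big\|\sum M_eM_e^T\Big\|,\Big\|\sum M_e^TM_e\Big\|\Big)^{1/2}.$$

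For a flattening of $F$, the last factor is the larger norm of two flattenings of $\nabla F$ with the same cuts. This proves the first claim. The last claim follows by conditioning on $T$ and using Lemma 1(a). ∎

The Appell polynomials $A_r$ of a random vector $V$ are the derivatives at zero of the formal series $e^{\langle\Lambda,y\rangle}/\mathbb Ee^{\langle\Lambda,V\rangle}$. This generating function gives three identities:

- $\mathbb EA_r(V)=0$ for $r\ge1$.
- $D\langle T,A_r\rangle=rT[A_{r-1}]$ for symmetric $T$.
- $\mathbb E[F\otimes A_r(V)]=\operatorname{cum}(F,V,\dots,V)$, with $r$ copies of $V$.

**Lemma 3.** (a) Let $V$ have scale $\rho$. If $\mathbb ED^if(V)=0$ for $0\le i<r$ and $\sup\|D^rf\|_F\le1$, then $\|f(V)\|_F\prec\rho^r$.

(b) Let each $V_i$ have scale $\rho_i$. Then

$$\|\operatorname{cum}(F,V_1,\dots,V_r)\|_F\prec(\mathbb E\|F\|_F^2)^{1/2}\prod_i\rho_i.$$

For $r\ge2$, every flattening of $\operatorname{cum}(V_1,\dots,V_r)$, with single legs, has norm $\prec\prod_i\rho_i$.

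*Proof.* For (a), apply (6), the chain rule and Hölder's inequality $r$ times.

For (b), concatenate the $V_i/\rho_i$ into a vector $V$ of scale one. By (a), $\|\mathbb E[A_r\otimes A_r]\|\prec1$. Cauchy–Schwarz then gives the first bound, and also $\|\mathbb E[A_r\otimes A_s]\|\prec1$.

If $\mathcal K$ is the cumulant series of $V$, the tensors $\mathbb E[A_r\otimes A_s]$ have generating function $\exp\{\mathcal K(\Lambda+\Lambda')-\mathcal K(\Lambda)-\mathcal K(\Lambda')\}$. Hence each is a sum of tensor products of cumulants, over partitions in which every block meets both sides. The one-block term is the desired flattening. Induction on the order bounds all other terms. ∎

**Lemma 4.** Let $V=G+\sum_iV_i\in\mathbb R^q$ have independent centered summands. Suppose that there are at most $n$ vectors $V_i$, each of scale $a$, and that $G$ is Gaussian. Let $V^*$ be centered Gaussian. If $G$ and $V^*$ have covariance at least $cI$ for a constant $c>0$, then

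$$d_{\rm TV}(V,V^*)\prec\max_{2\le r\le K}\|\operatorname{cum}_rV-\operatorname{cum}_rV^*\|_F+n\sqrt q\,a^{K+1}.$$

*Proof.* Remove an independent $N(0,cI)$ summand from $V$ and $V^*$, obtaining independent vectors $Y,Y^*$. For a Borel set $\mathcal A$, put $F(y)=\mathbb P\{y+N(0,cI)\in\mathcal A\}$. Bessel's inequality for Hermite polynomials gives $\|D^rF\|_F^2\le r!\,c^{-r}$. With $Y_z=zY+\sqrt{1-z^2}\,Y^*$, Gaussian integration by parts gives

$$\frac d{dz}\mathbb EF(Y_z)=\mathbb E\langle Y,DF(Y_z)\rangle-z\langle\operatorname{Cov}Y^*,\mathbb ED^2F(Y_z)\rangle.$$

Condition on everything except $V_i$, and write $DF(Y_z)=f(V_i)$. By Lemma 3(a), the remainder $f-\sum_{r<K}(\mathbb ED^rf)[A_r]/r!$ has norm $\prec a^K$ at $V_i$. Also $\|V_i\|_F\prec a\sqrt q$ by (6). Therefore, up to an error $\prec\sqrt q\,a^{K+1}$,

$$\mathbb E\langle V_i,DF(Y_z)\rangle=\sum_{r=2}^K\frac{z^{r-1}}{(r-1)!}\langle\operatorname{cum}_rV_i,\mathbb ED^rF(Y_z)\rangle.$$

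For the Gaussian summand this identity is exact. Sum over the summands and integrate over $z\in[0,1]$. ∎

### B Dependence of cumulants on the parameters

A derivative in $\Sigma$ adds a double leg $(j,k)$, symmetric with zero diagonal. A derivative in $\mu$ adds a double leg whose first index takes only one value. Isolating that index shows that

$$\|T\|_F\le\sqrt n\,\|T\|_n\quad\text{whenever $T$ has a $\mu$-leg.}\tag{7}$$

A tensor-valued function $f(\theta)$ has *size $\eta$* if

$$\|D^if(\theta^*)\|_n\prec\eta\,n^{i/2}$$

for every fixed $i\ge0$ and every mixture of derivatives in $\mu$ and $\Sigma$. In a defect, $\Lambda$-legs are single and $u$-legs are double, indexed by cell and variable. A defect has size $\eta$ if all its coefficients do.

For a unit vector $v$ indexed by observations, put

$$\partial_{v,j}V=\sum_lv_l\,\frac{\partial V}{\partial W_{lj}},\qquad \partial_vV=(\partial_{v,j}V)_{j\le d}.$$

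We call $V$ *$\ell$-spread with scale $\rho$* if it has scale $\rho$ and

$$\sup_v\mathbb E\|\partial_vV\|_F^2\prec\rho^2\ell.$$

The linear statistic $O\mathbf W$ has $\sup_v\|\partial_v(O\mathbf W)\|_F^2=d$, which is too large. This is why we work with residuals.

**Lemma 5.** Let $V_1,\dots,V_r$ be polynomials in $\mathbf x,\mathbf W$ and auxiliary Gaussian variables, with fixed coefficients. Suppose that together they use at most $\ell$ observations, and that $V_e$ is $\ell$-spread with scale $\rho_e$. Let $D_h$ denote differentiation at zero with respect to a shift $h$ of $\mathbf W$, adding a double leg $(l,j)$. If $r\ge1$ and $r+s\ge2$, then at $\theta^*$,

$$\|D_\theta^iD_h^s\operatorname{cum}(V_1,\dots,V_r)\|_\ell\prec\ell^{i/2}\prod_e\rho_e.$$

*Proof.* Rescale so that all $\rho_e=1$. First take $i=0$.

A shift is an exponential tilt by $Q=\mathbf W\Sigma_\lambda^{-1}$, which has scale one. The tensor is therefore $\operatorname{cum}(V_1,\dots,V_r,Q,\dots,Q)$, and Lemma 3(b) bounds its uncut flattenings.

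Next consider a flattening with just one observation index on one side. Contracting that index with a unit vector $v$ gives

$$\sum_e\operatorname{cum}(V_1,\dots,\partial_vV_e,\dots,V_r,Q,\dots,Q),$$

with $s-1$ copies of $Q$. Its Frobenius norm is $\prec\sqrt\ell$ by Lemma 3(b), as required.

Moving an index with at most $\ell$ values across a flattening changes the norm by a factor of at most $\sqrt\ell$. For a general flattening, repair each cut by moving its observation index. If this would empty one side, leave the last index there. One of the two preceding cases then applies.

For derivatives in $\Sigma$, write $C_I=\operatorname{cum}(V_e:e\in I)$. The Gaussian heat equation gives

$$D_\Sigma C_I[H]=\frac12\sum_{l,j,k}H_{jk}\Big(\partial_{h_{lj}}\partial_{h_{lk}}C_I+\sum_{\emptyset\ne I'\subsetneq I}\partial_{h_{lj}}C_{I'}\otimes\partial_{h_{lk}}C_{I\setminus I'}\Big).$$

Differentiate this identity and induct on the number of $\Sigma$-derivatives, simultaneously for all $r,s$. By Lemma 1(a), (c) and (d), each such derivative costs a factor $O(\sqrt\ell)$.

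Finally, $D_\mu$ is obtained from $D_h$ by applying the row vector $\mathbf 1^T$ to the observation index. This vector has norm at most $\sqrt\ell$. ∎

### C The estimators

Let $\mathcal Q$ be the cube of radius $n^{-1/3}$ around $\theta^*$. Put $\bar\theta(\theta)=\mathbb E_\theta\hat\theta$ and $H=\hat\theta-\bar\theta(\theta^*)$.

**Lemma 6.** (a) Each coordinate of $\bar\theta(\theta)-\theta$ depends on at most three coordinates of $\theta$. Its derivatives of order $i$ are $O(n^{-(J+1-i)_+/3})$ on $\mathcal Q$.

(b) We have $\|\operatorname{Cov}H\|\prec1/n$. For deterministic $T$ with a $\theta$-leg and at least two other legs,

$$\|T[H]\|_n+\|\nabla(T[H])\|_n\prec n^{-1/2}\|T\|_n.$$

(c) For unit $v$, we have $\mathbb E\partial_{v,j}H=\bar v\,\partial\bar\theta/\partial\mu_j$ with $|\bar v|\le b^{-1/2}$, and

$$\Big\|\sum_j\operatorname{Cov}(\partial_{v,j}H)\Big\|\le Cb^{-2}.$$

*Proof.* The bounds $|\mu_j|\le M$ and $|\Sigma_{jk}|\le1-1/\kappa$ ensure that the functions in (1) have bounded derivatives of each order near the truth. Independence and Taylor's theorem give (a). For (b) and the covariance bound in (c), it suffices to treat (3) before averaging.

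*Part (b).* Write (3) as $b^{-1}A^TA'$ plus a remainder, where $A=\mathbf y\operatorname{diag}(\hat c)$ and $A'=\mathbf y\operatorname{diag}(\hat c')$. Include $\hat\mu$ and the diagonal adjustment in the remainder.

We first show that the remainder has scale $n^{-1/2}$. Consider a perturbation of the data with column norms $z_j$, where $\sum z_j^2=1$. A batch moment involving $j,k$ has derivative $\prec n^{-1/2}(z_j+z_k)$ in this direction. This handles $\hat\mu$ and the diagonal. It also shows that the centered matrices $A,A'$ have scale one, since the columns of $\mathbf y$ have norm $\prec\sqrt n$.

By Lemma 2, $\|\mathbf y\|\prec\sqrt n+\sqrt d\le2n$. Thus the directional derivatives $\dot\tau,\dot\tau'$ of $\hat\tau,\hat\tau'$ have Frobenius norm $\prec1$. Since $|\hat\tau_{jk}|,|\hat\tau'_{jk}|\prec|\Sigma_{jk}|+n^{-1/2}$, the derivative of $\hat\tau_{jk}\hat\tau'_{jk}\hat g_{jk}$ is at most

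$$n^{-1/2}\big\{|\dot\tau_{jk}|+|\dot\tau'_{jk}|+(|\Sigma_{jk}|+n^{-1})(z_j+z_k)\big\}$$

times a factor $\prec1$ that is uniform in $j,k$ and the direction. Now $\sum_k(\Sigma_{jk}^2+n^{-2})\le\kappa^2+1$. Summing squares proves the claimed scale, and Lemmas 1 and 2 give (b) for the remainder.

For the main term, write $T[b^{-1}A^TA']=T'[A,A']$, where

$$T'_{(l,j),(l',k)}=b^{-1}1(l=l')\,T_{jk}$$

and the two displayed legs are single. If they lie on the same side of a flattening, the identity contributes $\sqrt b$. Otherwise $(j,k)$ is cut, which contributes $\sqrt n$. Hence $\|T'\|_n\le b^{-1}\sqrt n\,\|T\|_n$.

Lemma 2 bounds $T'[\cdot,A']$ and $T'[A,\cdot]$. The product rule then bounds $\nabla(T'[A,A'])$, and Lemma 2 bounds the centered value of $T'[A,A']$.

For the covariance, (6) gives $\|AF\|_F+\|A'F^T\|_F\prec\sqrt b\,\|F\|_F$ for each fixed matrix $F$. So $\langle F,b^{-1}A^TA'\rangle$ has gradient of norm $\prec n^{-1/2}\|F\|_F$. Apply (6) again.

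*Part (c).* By symmetry, $\mathbb E\,\partial\hat\theta/\partial W_{lj}$ is the same for all observations used. This gives the mean, with $\bar v$ the average of $v$ over those observations.

The array $\partial_{v,j}H$ is supported on $\mu_j$ and on row and column $j$. Each coordinate lies in at most two such supports, so it suffices to bound the covariance for one $j$.

Let $\xi=(\hat\tau_{jk})_{k\ne j}$. Both $\xi$ and $\partial_{v,j}\xi$ are sums over independent pairs of observations. The gradient of $\psi$ is bounded, and unit linear forms of a row of $\mathbf y$ have bounded fourth moments. Consequently,

$$\|\mathbb E\xi\|_F^2\le C,\qquad \|\operatorname{Cov}\xi\|\le C/b,$$

$$\|\mathbb E\partial_{v,j}\xi\|_F^2\le C/b,\qquad \|\operatorname{Cov}\partial_{v,j}\xi\|\le C/b^2.$$

The scalar versions of these four bounds hold for every batch moment. They are preserved by bounded linear combinations and by products of independent factors. They therefore hold for $\hat\mu_j$ and for each $\xi'_k=\hat c_j\hat c'_k+\hat\tau'_{jk}\hat g_{jk}$.

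For independent vectors $F,F'$, Schur's product inequality gives

$$\|\operatorname{Cov}(F\circ F')\|\le\|\operatorname{Cov}F\|\max_k\mathbb E(F'_k)^2+\|\mathbb EF\|_F^2\max_k\operatorname{Var}F'_k.$$

Apply this to both terms of $\partial_{v,j}(\xi\circ\xi')$. Column $j$ is treated in the same way. ∎

Call $f$ *local* if, for each $i$, the entries of $D^if$ have absolute sum at most $C_in^C$ on $\mathcal Q$, with the exponent $C$ independent of $i$.

Consider polynomials in $\mathbf x,\mathbf W$ and auxiliary Gaussian variables, with bounded degree and coefficients $n^{O(1)}$. Their cumulants, and the shift derivatives of these cumulants, are local. Indeed, expanding them gives polynomially many terms. Each is a Gaussian integral, or a product of such integrals, involving boundedly many coordinates of $\theta$. The relevant submatrices of $\Sigma_\lambda$ are uniformly positive definite on $\mathcal Q$. These formulas define the functions on all of $\mathcal Q$, even where the full matrix is indefinite.

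**Lemma 7.** Let $f$ be local and of size $\eta\ge n^{-C}$. Suppose that it has at least two legs, including a single leg of dimension $q\le n^2$. For any fixed $\nu'$ and sufficiently large $J$, the function $\mathbb E_\theta\hat f-f(\theta)$ has size $n^{-\nu'}$, and

$$\|\hat f\|_n+\|\nabla\hat f\|_n\prec\eta,\qquad \sup_v\mathbb E\|\partial_v\hat f\|_F^2\prec\eta^2n.\tag{8}$$

*Proof.* We may assume that $n^{-\nu'}\le\eta$. Let $P$ be the Taylor polynomial of $f$ of degree $J$ at $\theta_0$. Then $\mathbb E_\theta\hat f=P(\bar\theta(\theta))$.

By locality, Taylor's theorem and Lemma 6(a), the $i$th derivatives of $P-f$ and $P\circ\bar\theta-P$ at $\theta^*$ have absolute sum

$$O\big(n^{C'+(i-J-1)/3}\big)$$

for every fixed $i$, where $C'$ does not depend on $J$. Taking $J$ large proves the bias claim.

Expression (2) is the unique symmetric multi-affine function that agrees with $P$ on the diagonal. We may therefore recenter it:

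$$\hat f=\sum_I\frac{(J-|I|)!}{J!}\,T_{|I|}[(H_e)_{e\in I}],\qquad T_i=D^iP(\bar\theta(\theta^*)).$$

Here the $H_e$ are independent copies of $H$, and the same estimates give $\|T_i\|_n\prec\eta n^{i/2}$. Apply Lemma 6(b) successively, contracting any differentiated argument last. This proves the first bound in (8).

For the second, independence and Lemma 6 give

$$\mathbb E\|T_i[\partial_vH_1,H_2,\dots,H_i]\|_F^2\prec n^{1-i}\big(n^{-1}\|T_i^\mu\|_F^2+n^{-2}\|T_i\|_F^2\big)+n^{-2\nu'},$$

where $T_i^\mu$ is the $\mu$-component in the first derivative leg. We used that, by Lemma 6(a) and (c), the $\Sigma$-component of $\mathbb E\partial_{v,j}H$ is negligible.

By (7), $\|T_i^\mu\|_F^2\prec\eta^2n^{i+1}$. Isolating the leg of dimension $q$ gives $\|T_i\|_F^2\prec q\eta^2n^i$. Since $q\le n^2$, the claim follows. ∎

### D Proof of Theorem 1

**Step 1: the initial defect.** The residual $E$ has scale one. Its derivative $\partial_{v,j}E$ is supported on column $j$, with entries

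$$\sum_lO_{il}v_l\{(D_0)_{jj}\,\partial_1\psi(W_{lj},\gamma_{lj})-1\},\qquad i\le m.$$

The terms in braces are bounded and independent over $l$. Their mean is $\varphi(\mu_j)/\varphi(\mu_{0j})-1$. Hence

$$\mathbb E\|\partial_vE\|_F^2\prec d/k_0+d/n\le C\ell_0,$$

because $md\le\ell_0^2$. So $E$ is $\ell_0$-spread with scale one. By Cauchy–Schwarz, so is $\bar E$.

Apply Lemma 5 to one layer. The coefficients of its cumulant series in $(\Lambda,u)$ have size one. Moreover, every $\theta$-derivative gains a factor $\sqrt{\ell_0/n}=O(N^{-1})$. Thus $\Gamma-\Gamma(\theta^*)$ has size $N^{-1}$, and Lemma 7 gives

$$\|\Gamma_0-\Gamma(\theta^*)\|\le N^{-1/2}$$

except with probability $O(n^{-\nu})$. Condition on such a $\Gamma_0$.

The coefficient $\Psi_{11}$ is $I_m\otimes\operatorname{diag}\{\varphi(\mu_j)/\varphi(\mu_{0j})-1\}$. Its three flattenings give

$$\|\Psi_{11}(\theta^*)\|_n\prec n^{-1/2}+\sqrt d/n\le C/N.$$

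Both quadratic coefficients of $\Psi$ therefore have size $N^{-1/2}$. By independence of the layers, its coefficients of degree $k\ge3$ have size $N^{1-k/2}$. Since $a=N^{-1/8}$, both $\Psi$ and $\Delta^{(0)}$ have size $a$.

**Step 2: each round gains a factor $a$.** Suppose that $\Delta=\Delta^{(i-1)}$ is local and has size $\eta=a^i$. We first show that $R$ is $n$-spread with scale $\eta$.

Its arguments $G_e,U_e$ are independent, centered and of scale one. Lemmas 2 and 7 give $\|\nabla R\|\prec\eta$. In $\partial_vR$, terms that differentiate $\hat\Delta$ are bounded by (8), because the arguments have bounded covariance.

For a term that differentiates $U_e$, let $T$ be the tensor obtained by contracting all other arguments. It is independent of the $e$th stack, and $\|T\|_n\prec\eta$. With $\mathbf e_j$ the $j$th unit vector,

$$\partial_{v,j}U_e=(\bar Ov)\,\mathbf e_j^T+\partial_{v,j}\bar E_e.$$

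The first part contributes at most $\sqrt n\,\|T\|_n$, by the flattening that isolates the cell index. The second contributes at most $\|T\|_n\|\partial_v\bar E_e\|_F$. This proves the claim. Also, $S$ is $n$-spread with scale one.

Now expand (4) by multilinearity of cumulants. By Lemma 5, the terms containing at least two copies of $R$ have size $\eta^2$.

The terms containing exactly one copy sum to $-\langle\Lambda,\mathbb E_{u,\Lambda}R\rangle$, where $\mathbb E_{u,\Lambda}$ is the formal tilt of $\mathbb E_u$ by $e^{\langle\Lambda,S\rangle}$. This tilt preserves the independence of $\hat\Delta$ and its arguments. Under it, the means are

- $\Lambda$ for $G_e$ and $G'_e$;
- $\Gamma_0\Lambda+D_\Lambda\Psi$ for $\bar E_e$;
- $u+(D_u\Psi)\Sigma_\lambda$ for $\bar O\mathbf W_e$.

The last identity follows by differentiating the Gaussian density in $u$. Thus $U_e$ has tilted mean

$$\tilde u=u+D_\Lambda\Psi+(D_u\Psi)\Sigma_\lambda.$$

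Taking $J$ large enough for the bias in Lemma 7 to have size $\eta^2$, we obtain

$$\Delta^{(i)}(\Lambda,u)=\Delta(\Lambda,u)-\Delta(\Lambda,\tilde u)+(\text{a defect of size }\eta^2).$$

Each term in the difference contracts a coefficient of $\Delta$ with one or more coefficients of $\Psi$. Each contraction is along one leg, either directly or through $\Sigma_\lambda$.

By Leibniz's rule and Lemma 1, sizes multiply under these operations. In particular, a derivative that falls on $\Sigma_\lambda$ produces the operation in Lemma 1(c), at the permitted cost $\sqrt n$. So $\Delta^{(i)}$ has size $a\eta$. It is also local. By induction, $\Delta^{(K)}$ has size $a^{K+1}$.

**Step 3: the final Gaussian term is defined.** Put $D_*=\operatorname{diag}\{1/\varphi(\mu_j)\}$. The Hermite expansion of the bits gives

$$\operatorname{Cov}(D_*B)-\Sigma=\sum_{r\ge2}C_r\Sigma^{\circ r}C_r,$$

with diagonal matrices $C_r$ satisfying $\sum_{r\ge2}C_r^2=\operatorname{diag}\{\sigma_0^2(t_j)\}$. Schur's inequality gives $\|\Sigma^{\circ r}\|\le\kappa$, and integration by parts gives $\operatorname{Cov}(D_*x,W)=\Sigma_\lambda$. It follows that

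$$\|\Gamma_0\|\le\lambda+\kappa\max_j\sigma_0^2(t_j)+C\delta+o(1),$$

where $C$ does not depend on $\delta\le1/4$. By Assumption 3, a sufficiently small $\delta$ makes the covariance of $G_*$ at least $\epsilon I/2$.

**Step 4: the law of the output.** The Gaussian shift formula for a stack is

$$\mathbb E\big[Fe^{\langle\Lambda,\bar O\mathbf W\rangle}\big]=e^{\langle\Lambda,\Lambda\Sigma_\lambda\rangle/2}\,\mathbb E_{u=\Lambda\Sigma_\lambda}F.$$

Apply it to every stack in (5). The updates (4) telescope, and $a_0^2+K^2a^2=1$. Through degree $K$, this gives

$$\log\mathbb Ee^{\langle\Lambda,V\rangle}=\tfrac12\langle\Lambda,\Lambda(\Sigma+\sigma^2I)\rangle+\Delta^{(K)}(a\Lambda,a\Lambda\Sigma_\lambda).$$

The first $K$ cumulants of $V$ therefore differ from those of the target by $\prec\sqrt q\,a^{K+1}$ in Frobenius norm.

Apart from $G_*$, the output is a sum of $N+K$ independent centered vectors of scale $a$: the weighted layers of $\bar Y_0$ and the vectors $a\zeta_i$. By Lemma 4, the error is $\prec n^2a^{K+1}$. This is $O(n^{-\nu})$ for a sufficiently large constant $K$.

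The construction uses boundedly many batches and stacks, hence $O(n/\log n)\le n$ observations. All its tensors have polynomially many entries, each computed from polynomially many bounded-dimensional integrals. Adding the two conditioning failure probabilities, and enlarging $C$ to cover small $n$, completes the proof. ∎

### E Lower bounds

In this section $X_j$ denotes the column of $n$ observations of variable $j$. Let $L_\rho(x,x')$ be the likelihood ratio of two columns with latent correlation $\rho$, relative to independence. We regard kernels as operators on $L^2$ of the law of one column.

Choose $h\le d/4$ disjoint ordered pairs $(j_e,k_e)$ uniformly at random. Give them prescribed correlations $\rho_e$, and set all other correlations to zero. Let $F$ be the set of unmatched variables.

Let $y\in[-c,c]^d$ be any randomized function of the data. For fixed signs $w_e$, define

$$T=\frac1h\sum_ew_ey_{j_e}y_{k_e},\qquad \bar L=\frac1h\sum_ew_eL_{\rho_e}.$$

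For a kernel $L$, let $Q(L)$ be the average of $L(X_j,X_k)y_jy_k$ over distinct $j,k\in F$.

**Lemma 8.** Put $\chi=\max_e\|L_{\rho_e}-1\|_{\rm HS}$. If $Q(\bar L)\le z+\mathcal E$, with $z$ constant and $\mathcal E\ge0$, then for $\eta>0$,

$$\mathbb P(T\ge z+2\eta)\le\frac{\mathbb E\mathcal E+4c^2\chi/d}{\eta}+\frac{2c^4}{\eta^2h}.$$

*Proof.* Let $\phi$ equal zero below $z+\eta$, equal one above $z+2\eta$, and be linear in between. Draw distinct $j,k$ uniformly from $F$.

Relative to independent columns, the data have density $\prod_eL_{\rho_e}(X_{j_e},X_{k_e})$. After further weighting by $L_{\rho_e}(X_j,X_k)$, the joint law is therefore invariant under exchanging $(j,k)$ with $(j_e,k_e)$. Put $D=w_e(y_{j_e}y_{k_e}-y_jy_k)$. Then

$$\mathbb E[L_{\rho_e}\phi(T)D]=\tfrac12\mathbb E\big[L_{\rho_e}\{\phi(T)-\phi(T-D/h)\}D\big]\le\frac{2c^4}{\eta h},$$

where $L_{\rho_e}$ is evaluated at $(X_j,X_k)$.

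The average of $L_{\rho_e}-1$ over unmatched pairs is a degenerate U-statistic with standard deviation at most $4\chi/d$. Averaging the display over $e$ therefore gives

$$\mathbb E[\phi(T)\{T-Q(\bar L)\}]\le 2c^4/(\eta h)+4c^2\chi/d.$$

Finally, $\eta\phi(T)\le\phi(T)\{T-Q(\bar L)\}+\mathcal E$. ∎

**Lemma 9.** If $\|L\|\le\beta$, with $\beta>0$, then simultaneously for all $y\in[-c,c]^d$,

$$Q(L)\le\frac\beta{|F|}\sum_{j\in F}y_j^2+\mathcal E,$$

where $\mathcal E\ge0$ and $\mathbb E\mathcal E\le Cc^2\|L\|_{\rm HS}/\sqrt d$.

*Proof.* Split $F$ into nearly equal parts, with averages $\operatorname{av}_1$ and $\operatorname{av}_2$. The function $\mathcal H(z)=\sup_{|y|\le c}(yz-\beta y^2/2)$ is $c$-Lipschitz, vanishes at zero, and is at most $z^2/(2\beta)$.

Put $f_y=\operatorname{av}_1y_jL(X_j,\cdot)$. Then

$$\operatorname{av}_2\{y_kf_y(X_k)-\beta y_k^2/2\}\le\operatorname{av}_2\mathcal H(f_y(X_k))\le\int\mathcal H(f_y)+\mathcal E_1,$$

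where $\mathcal E_1\ge0$ is the supremum over $y$ of the centered empirical process. Next,

$$\int\mathcal H(f_y)-\frac\beta2\operatorname{av}_1y_j^2\le\sup_{|g|\le c}\Big\{\operatorname{av}_1\mathcal H(Lg(X_j))-\frac\beta2\int g^2\Big\}\le\mathcal E_2.$$

Here $\mathcal E_2\ge0$ is the corresponding supremum over $g$, and we used $\int\mathcal H(Lg)\le\frac\beta2\int g^2$.

Apply symmetrization and the Rademacher contraction principle (Ledoux and Talagrand, 1991). These bound each $\mathbb E\mathcal E_i$ by $2c$ times the Rademacher average of the class $\{f_y\}$ or $\{Lg\}$. By Cauchy–Schwarz, both averages are at most $Cc\|L\|_{\rm HS}/\sqrt d$. Add the two displays and average over all splits. ∎

Both theorems are trivial unless $d/n$, respectively $d/n^2$, exceeds a large constant, which we now assume. Rescale the output by $(1+\sigma^2)^{-1/2}$ and call it $V$. The target then has unit variances, and matched correlations $\varsigma\rho_e$ with $\varsigma=1/(1+\sigma^2)$. It suffices to distinguish $V$ from the target on average over the matching.

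**Proof of Theorem 2.** We have $\varsigma>\alpha$. Let $\xi$ be standard normal, and choose $c$ so that

$$\varsigma\,\mathbb P(|\xi|\le c)^2=\alpha+4\gamma$$

for some $\gamma>0$. Since $\mathbb E\min(\xi^2,c^2)<1$, we can choose an even $h\asymp d$ such that $|F|/d$ exceeds this expectation by a fixed margin.

Let $y$ be $V$ clipped to $[-c,c]$, replaced by zero if $\sum_jy_j^2>|F|$. Put $\rho=(nd)^{-1/4}$ and $\rho_e=w_e\rho$, with equally many signs of each kind. We may assume that $\rho\le\min(\rho_0,\gamma,1/2)$.

Under the target law, the replacement has probability $O(1/d)$. By Mehler's formula, each clipped summand of $T$ has mean at least $(\alpha+4\gamma)\rho$. These summands are independent, so Chebyshev's inequality gives

$$\mathbb P\{T\ge(\alpha+3\gamma)\rho\}\ge1-C/(\rho^2d)=1-C\sqrt{n/d}.$$

A centered, unit-variance function of one ordinal observation has first Hermite coefficient at most $\sqrt\alpha$ in magnitude. The maximal correlation of a matched pair of observations is thus at most $\alpha\rho+\rho^2$. Maximal correlation is unchanged by taking independent copies (Witsenhausen, 1975). Hence $\bar L=(L_\rho-L_{-\rho})/2$ satisfies

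$$\|\bar L\|\le(\alpha+\gamma)\rho.$$

Data processing from the latent Gaussian pair gives

$$\|\bar L\|_{\rm HS}^2\le\chi^2\le(1-\rho^2)^{-n}-1\le Cn\rho^2.$$

Apply Lemmas 9 and 8 with $z=(\alpha+\gamma)\rho$ and $\eta=\gamma\rho$. Under any reduction,

$$\mathbb P\{T\ge(\alpha+3\gamma)\rho\}\le C\sqrt{n/d}.$$

Comparing the two probabilities proves the theorem. ∎

**Proof of Theorem 3.** Standardize the bits. Their correlation is

$$r(\rho)=\alpha\rho+\tfrac12\alpha t^2\rho^2+O(\rho^3),$$

and their likelihood ratio is

$$L_\rho(x,x')=\prod_{l=1}^n\{1+r(\rho)x_lx'_l\}=\sum_{k=0}^nr(\rho)^kP_k(x,x').$$

Here $P_k$ is the kernel of the orthogonal projection onto multilinear polynomials of degree exactly $k$.

Let $r=c_0/\sqrt n$, with $c_0$ a small constant. Choose $\rho_\pm$ so that $r(\rho_\pm)=\pm r$. Then

$$\rho_++\rho_-=-t^2r^2/\alpha^2+O(r^4).$$

Take an even $h\asymp d$, give half of the pairs each correlation, and set all $w_e=-1$. Put $y_j=\operatorname{sign}V_j$.

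Under the target law,

$$\mathbb ET=-\frac1\pi\{\arcsin(\varsigma\rho_+)+\arcsin(\varsigma\rho_-)\}\ge4\gamma r^2,$$

for a constant $\gamma>0$ that does not depend on sufficiently small $c_0$. Chebyshev's inequality gives

$$\mathbb P(T\ge3\gamma r^2)\ge1-Cn^2/d.$$

Under a reduction, write $\bar L=-P_0-r^2P_2-L'$, where $L'=\sum_{k\ge2}r^{2k}P_{2k}$. We have $\|L'\|\le r^4$ and $\|L'\|_{\rm HS}\le\chi\le C$.

The kernels $P_0$ and $P_2$ are positive semidefinite, with diagonals bounded by $1$ and $Cn^2$. Adding back their diagonal terms shows that

$$Q(-P_0-r^2P_2)\le C(1+r^2n^2)/d.$$

Apply Lemma 9 to $-L'$. For small $c_0$ and large $d/n^2$, we obtain

$$Q(\bar L)\le\gamma r^2+\mathcal E,\qquad \mathbb E\mathcal E\le C/\sqrt d.$$

Lemma 8 with $z=\eta=\gamma r^2$ now gives $\mathbb P(T\ge3\gamma r^2)\le Cn/\sqrt d$. Comparing this with the target probability completes the proof. ∎
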